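\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mov}{\mathrm{OPT}_{\mathrm{mov}}}
\newcommand{\unm}{\mathrm{OPT}_{\mathrm{unm}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\NP}{\mathcal{NP}}

\title{Parallel Machine Scheduling with Unmovable Resources:\\ Price and Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the total completion time of jobs on $m$ identical machines, where each job needs one resource and a resource may never change machines. We ask how much this restriction costs and how well the best restricted schedule can be approximated. First, we show that fixing the resources increases the optimum by a factor of at most $2-\frac1m$, and that this is tight for every $m$. Our main result is that, with $m$ part of the input, the approximation threshold is exactly $\frac32$ unless $\mathcal P=\NP$: for every fixed $\varepsilon>0$ there is a deterministic polynomial-time $(\frac32+\varepsilon)$-approximation, and a ratio of $\frac32-\varepsilon$ is $\NP$-hard to achieve. For the total weighted completion time, with weights written in binary, the threshold is exactly $2$.
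\end{abstract}

\section{Introduction}
This paper is about scheduling jobs on identical parallel machines when every job needs one resource, and each resource serves one job at a time. Janssen et al.~\cite{janssen} studied this model for the total completion time and denoted it by $P|\textit{partition}|\sum_j C_j$ in the three-field notation of \cite{graham}. They also introduced the variant $P|\textit{partition},\textit{unmovable}|\sum_j C_j$, in which all jobs of a resource must run on one machine. Jobs of different resources may still be interleaved on that machine.

The model comes from photolithography, where the resources are reticles. Carrying a reticle between machines takes effort, so it is attractive to give every reticle a permanent home. Two questions follow. How much completion time does such a policy lose, and how well can the homes be chosen?

Janssen et al.\ prove that the unmovable variant is $\NP$-hard even if $p_j=1$. We know of no work on its approximability, or on the gap between the two variants. Two special cases have approximation schemes. If $p_j=1$, the problem amounts to minimizing the sum of the squared machine loads \cite{alon}. If every resource has one job, the weighted problem is $P||\sum_j w_jC_j$ \cite{skutella}. Movable resources have been studied for the makespan, see \cite{deppert}. Jansen et al.~\cite{jansen} treat the opposite constraint, where the jobs of a class must use different machines.

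The problem can be seen as vector scheduling \cite{chekuri} with the sum of the squared Euclidean norms of the loads as objective. It is therefore related to Max-$k$-Cut, whose hardness for large $k$ is studied in \cite{kkmo,guruswami}. It is also related to the model of Bosman et al.~\cite{bosman}, in which one assignment of jobs has to serve many scenarios. For the average total completion time over the scenarios, they give a $(\frac32-\frac1{2m})$-approximation and a hardness factor of $1.011$. Their ratio is attained by a random assignment. In our problem a random assignment can lose a factor arbitrarily close to $2$.

We obtain the following results. In Section~\ref{sec:price} we show that the worst ratio between the optima of the two variants is $2-\frac1m$, with or without weights. The upper bound comes from a greedy rule. In Section~\ref{sec:alg} we give a $(\frac32+\varepsilon)$-approximation for $P|\textit{partition},\textit{unmovable}|\sum_j C_j$. In Section~\ref{sec:weighted} we prove that with weights no constant ratio below $2$ is possible unless $\mathcal P=\NP$. The same reduction raises the hardness factor of Bosman et al.\ to $\frac32-\varepsilon$ for a large constant number of machines. Finally, in Section~\ref{sec:hard} we prove that without weights no constant ratio below $\frac32$ is possible when $m$ is part of the input, unless $\mathcal P=\NP$.

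The two thresholds differ because $n$ unweighted jobs can make only $O(\log n)$ time scales matter, whereas weights allow polynomially many. With $O(\log n)$ scales we can find a nearly optimal \emph{fractional} assignment in polynomial time. The factor $\frac32$ is the loss in rounding it, and it appears in both the algorithm and the reduction as $1+\int_0^\infty e^{-2s}\,ds$.

\section{Definitions}
There are $m\ge2$ identical machines and a set $J$ of $n$ jobs, all available at time $0$. Job $j$ has a rational processing time $p_j>0$ and a rational weight $w_j>0$, which is $1$ when the objective is $\sum_jC_j$. Preemption is not allowed. The set $R$ of resources is a partition of $J$, and we identify a set of resources with the set of their jobs. We write $[d]=\{1,\dots,d\}$.

\begin{definition}
The value $\mov$ is the minimum of $\sum_jw_jC_j$ over the schedules in which jobs of the same resource do not overlap. The value $\unm$ is the minimum over the schedules in which jobs of the same resource share a machine. An \emph{assignment} is a partition $\mathcal A=(A_1,\dots,A_m)$ of $R$, with empty parts allowed. We write $\cost(\mathcal A)$ for the best objective value when machine $i$ processes $A_i$.
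\end{definition}

Thus $\mov\le\unm=\min_{\mathcal A}\cost(\mathcal A)$. Two jobs on one machine delay each other by an amount that we now name.

\begin{definition}
For $I,I'\subseteq J$ let
\[
\langle I,I'\rangle=\sum_{j\in I}\sum_{k\in I'}\min\{w_jp_k,\,w_kp_j\},\qquad Q(I)=\langle I,I\rangle .
\]
Let $L=\sum_{j\in J}w_jp_j$ and $Q^*=\min_{\mathcal A}\sum_iQ(A_i)$.
\end{definition}

All our lower bounds are stated first in terms of the following object.

\begin{definition}
A \emph{block system} is a list $Z_1,\dots,Z_d$ of $m$-element subsets of a set $R$, with repetitions allowed. The \emph{crowding} of a partition $\mathcal A=(A_1,\dots,A_m)$ of $R$ is
\[
\Gamma(\mathcal A)=\frac1{md}\sum_{\ell=1}^d\sum_{i=1}^m|A_i\cap Z_\ell|^2 .
\]
\end{definition}

We always have $\Gamma(\mathcal A)\ge1$, with equality when every part meets every block exactly once.

\section{Problem Properties}
We start with a classical description of the objective, going back to Smith~\cite{smith} and Eastman, Even and Isaacs~\cite{eastman}.

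\begin{lemma}\label{lem:quad}
The optimal value for a set $I$ of jobs on one machine is $\frac12\bigl(\sum_{j\in I}w_jp_j+Q(I)\bigr)$. In particular $\cost(\mathcal A)=\frac12\bigl(L+\sum_iQ(A_i)\bigr)$. Moreover, $Q(J)\le m\sum_iQ(J_i)$ for every partition $J_1,\dots,J_m$ of $J$.
\end{lemma}
\begin{proof}
If $j$ precedes $k$, the pair contributes $w_kp_j$. Ordering by nondecreasing $p_j/w_j$ makes every pair contribute the smaller of its two possible values, which gives the formula. Next, put $a_I(t)=\sum_{j\in I:\,p_j/w_j>t}w_j$. Then $Q(I)=\int_0^\infty a_I(t)^2\,dt$ and $a_J=\sum_ia_{J_i}$, so the inequality follows from Cauchy--Schwarz.
\end{proof}

Jobs on very different time scales hardly interact. We can therefore simulate a block system by giving each block its own scale.

\begin{lemma}\label{lem:encode}
Let $Z_1,\dots,Z_d$ be a block system and $M\ge3$ an integer. For every $\ell\in[d]$ and $r\in Z_\ell$, give resource $r$ a \emph{batch} of jobs. Either
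\begin{itemize}
\item[(a)] each batch of $Z_\ell$ consists of $M^\ell$ jobs of weight $1$ and length $M^{-2\ell}$, or
\item[(b)] each batch of $Z_\ell$ consists of $M$ jobs of weight $M^{\ell-1}$ and length $M^{-\ell-1}$.
\end{itemize}
In both cases every assignment satisfies
\[
\Gamma(\mathcal A)\le\frac{2\cost(\mathcal A)}{md}\le\Bigl(1+\frac4M\Bigr)\Gamma(\mathcal A),
\qquad\text{and}\qquad \frac{2\,\mov}{md}\le1+\frac4M .
\]
\end{lemma}
\begin{proof}
In both cases, batches $I$ of $Z_\ell$ and $I'$ of $Z_{\ell'}$ have $\langle I,I'\rangle=M^{-|\ell-\ell'|}$, and $L\le md/M$. With $n_\ell=|A_i\cap Z_\ell|$ we get $Q(A_i)=\sum_{\ell,\ell'}n_\ell n_{\ell'}M^{-|\ell-\ell'|}$. Since $2n_\ell n_{\ell'}\le n_\ell^2+n_{\ell'}^2$,
\[
\sum_\ell n_\ell^2\le Q(A_i)\le\Bigl(1+\frac2{M-1}\Bigr)\sum_\ell n_\ell^2\le\Bigl(1+\frac3M\Bigr)\sum_\ell n_\ell^2 .
\]
The first claim follows from Lemma~\ref{lem:quad} and $\Gamma(\mathcal A)\ge1$.

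If resources may move, process the blocks in the order $d,d-1,\dots,1$, with the $m$ batches of a block on different machines. These batches have equal length and different resources, so the schedule is feasible. Its value is given by the calculation above with all $n_\ell=1$.
\end{proof}

Resources that receive no jobs are discarded. For fixed $M$, version (b) has polynomial size. Version (a) has up to $2mM^d$ jobs, so a reduction can use it only with a logarithmic number of blocks.

\section{The price of unmovable resources}\label{sec:price}
Moving a resource already helps in very small instances.

\begin{example}
Take two machines and three resources with two unit jobs each. If resources may move, both machines can finish at time $3$, and $\mov=12$. Otherwise one machine receives at least four jobs, and $\unm=10+3=13$.
\end{example}

The \emph{greedy rule} takes the resources in any order and adds each resource $r$ to a part $A_i$ for which $\langle r,A_i\rangle$ is currently smallest.

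\begin{theorem}\label{thm:price}
For arbitrary weights, the greedy rule finds an assignment of cost at most $(2-\frac1m)\mov$. For every $m\ge2$ the supremum of $\unm/\mov$ is $2-\frac1m$, even over instances with unit weights.
\end{theorem}
\begin{proof}
When $r$ is added, $\langle r,A_i\rangle$ is at most $\frac1m$ times the sum of $\langle r,s\rangle$ over the earlier resources $s$. Hence
\[
\cost(\mathcal A)\le\Bigl(1-\frac1m\Bigr)\cdot\frac12\sum_{r\in R}Q(r)+\frac12\Bigl(L+\frac{Q(J)}m\Bigr).
\]
In a feasible schedule the jobs of one resource do not overlap, so $\frac12\sum_rQ(r)\le\mov$ by Lemma~\ref{lem:quad}. Applying the same lemma to the job sets of the machines gives $\frac12(L+Q(J)/m)\le\mov$. This proves the upper bound.

For the lower bound, let the blocks be all $m$-element subsets of a set of size $s$. Two given elements lie in a fraction $\frac{m(m-1)}{s(s-1)}$ of the blocks. By convexity, every partition has
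\[
\Gamma(\mathcal A)=1+\frac{m-1}{s(s-1)}\sum_i|A_i|(|A_i|-1)\ge1+\frac{(m-1)(s/m-1)}{s-1}.
\]
The right side tends to $2-\frac1m$ as $s\to\infty$. Now apply Lemma~\ref{lem:encode}(a) with $M$ large.
\end{proof}

Consequently, an algorithm with a better ratio cannot be analysed against any lower bound that is also valid for movable resources.

\section{Assigning resources by sampling}\label{sec:alg}
In this section all weights are $1$. We assume $m\le|R|$, since otherwise each resource can have its own machine. Let $\eta\in(0,\frac12]$ with $1/\eta$ an integer.

A machine chosen at random from an optimal assignment holds a random set $A\subseteq R$ with $\Pr(r\in A)=\frac1m$ for all $r$ and $\E\,Q(A)=Q^*/m$. We first show how to turn any random set with these marginals into an assignment. Afterwards we construct one that is almost as cheap.

As in the rounding of Kleinberg and Tardos~\cite{kleinberg}, we sample repeatedly and let each resource follow the first sample that contains it. The samples capture geometrically decreasing shares of the resources, and these shares can be packed onto the machines exactly.

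\begin{lemma}\label{lem:round}
Let $A\subseteq R$ be a random set with $\Pr(r\in A)=\frac1m$ for all $r$, let $T=\lceil m\ln(m/\eta)\rceil$, and let $\gamma=\frac1{2m-1}$. There is a map $\varphi:[T]\to[m]$, computable in polynomial time, with the following property. Draw independent copies $A^1,\dots,A^T$ of $A$. Put $r$ on machine $\varphi(t)$ for the first $t$ with $r\in A^t$, and on machine $1$ if there is none. The resulting assignment satisfies
\[
\E\sum_iQ(A_i)\le(1-\gamma)\,m\,\E\,Q(A)+\Bigl(\gamma+\frac{2\eta}m\Bigr)Q(R).
\]
\end{lemma}
\begin{proof}
We first analyse infinitely many rounds. Put $q=\frac1m$. A resource first appears in round $t$ with probability $\theta_t=q(1-q)^{t-1}$. Treat $\theta_1,\theta_2,\dots$ as items, and place item $t$ on a currently least loaded machine $\varphi(t)$. Just before this step the average load is $q-\theta_t$, so no load ever exceeds $q$. As $\sum_t\theta_t=1$, every machine has load exactly $q$ in the limit.

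Let $c_t$ be the total size of the items after $t$ that are placed on $\varphi(t)$. Summing the squared loads gives $q=\sum_t\theta_t^2+2\sum_t\theta_tc_t$. Since $\sum_t\theta_t^2=\frac q{2-q}$, we have $2\sum_t\theta_tc_t=\frac{q(1-q)}{2-q}$. A resource that is unassigned after round $t$ ends on machine $\varphi(t)$ with probability $g_t=c_t/(1-q)^t\le1$. Using $1-2q\le(1-q)^2$, we obtain
\begin{equation}\label{eq:gamma}
\sum_{t\ge1}2q(1-2q)^{t-1}g_t\le\frac2{1-q}\sum_t\theta_tc_t=\frac q{2-q}=\gamma .
\end{equation}

Fix $r,s\in R$, possibly equal, and write $\Pr(r,s\in A)=xq$ with $0\le x\le1$. Let $\tau$ be the first round in which at least one of them appears. It is geometric with parameter $(2-x)q$, so
\[
\Pr(\tau=t)\ge\Bigl(1-\frac x2\Bigr)\cdot2q(1-2q)^{t-1}\qquad\text{for all }t .
\]
The right sides sum to $1-\frac x2$. Together with \eqref{eq:gamma} and $g_t\le1$ this gives $\E\,g_\tau\le(1-\frac x2)\gamma+\frac x2$. Given $\tau$, both resources appear in that round with probability $\frac x{2-x}$. Otherwise the remaining one joins the first with probability $g_\tau$. So they share a machine with probability at most
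\[
\frac x{2-x}+\frac{2-2x}{2-x}\Bigl(\Bigl(1-\frac x2\Bigr)\gamma+\frac x2\Bigr)=(1-\gamma)x+\gamma .
\]
Stopping after round $T$ raises this by at most $2(1-q)^T\le2\eta/m$. Multiply by $\langle r,s\rangle\ge0$ and sum over all ordered pairs.
\end{proof}

The random set will be described by a tree. Linear programs of this kind are familiar from dynamic programming \cite{martin} and from the group Steiner problem \cite{garg}.

\begin{definition}
A \emph{selection tree} is a rooted tree of \emph{choice nodes}, \emph{split nodes} and \emph{leaves}. A leaf carries one resource or nothing. No resource occurs below two different children of a split node. A \emph{run} starts at the root and continues to one child of each choice node and to all children of each split node that it reaches. Its \emph{output} is the set of resources at the leaves reached.

A \emph{flow} is a nonnegative function $f$ on the nodes with value $1$ at the root. Its value at a choice node is the sum of its values at the children, and its value at a split node equals its value at each child.
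\end{definition}

A flow defines a random run: at a choice node $v$, go to the child $v'$ with probability $f(v')/f(v)$, independently of the other choices. Then every node $v$ is reached with probability $f(v)$. A run reaches at most one leaf carrying a given resource.

We also need perfect hash families, as used in colour coding \cite{ayz}. For $1\le h\le|R|$ one can construct, in time $2^{O(h)}|R|^{O(1)}$, a family of maps $R\to[h]$ such that every $h$-element subset of $R$ is mapped injectively by some member \cite{naor}.

\begin{lemma}\label{lem:sample}
Suppose that all processing times lie in $\{s_1>\dots>s_d\}$, where $(1+\eta)^d\ge n$. In time $2^{O(d/\eta)}$ times a polynomial in the input size, one can construct a selection tree and a flow whose random output $A$ satisfies
\[
\Pr(r\in A)=\frac1m\quad\text{for all }r\in R,\qquad \E\,Q(A)\le(1+28\eta)(1+\eta)^2\,\frac{Q^*}m .
\]
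\end{lemma}

The idea is to guess partial sums of the load vector of a machine along a balanced tree. Deeper in the tree we need more precision, but the partial sums become sparse faster than the precision grows.

\begin{proof}
Put $s_{d+1}=0$ and $\lambda_c=s_c-s_{c+1}$. For $c\in[d]$ let $a_A(c)$ be the number of jobs in $A$ with $p_j\ge s_c$. Then
\[
Q(A)=\sum_{c=1}^d\lambda_c\,a_A(c)^2 .
\]

\emph{Guesses.} A \emph{profile} is a nondecreasing vector $u$ of length $d$ with entries in $\{0,1,1+\eta,\dots,(1+\eta)^d\}$. There are at most $2^{2d+1}$ profiles, and every $A\subseteq R$ has one with $a_A\le u\le(1+\eta)a_A$. Given $u$, we use only resources with $a_r\le u$. We put $b_r(c)=a_r(c)/u_c$, with $0/0=0$. Such a resource is \emph{light} if $\|b_r\|_1\le\eta$, and \emph{heavy} otherwise.

Let $H=2d/\eta$ and $\eta_i=\eta(3/4)^i$. Let $\cB_i$ be the set of boxes $\eta_i(z+[0,1]^d)$ with $z\in\mathbb Z_{\ge0}^d$ and $\|z\|_1\le(4d/\eta)(2/3)^i$. These boxes cover all nonnegative vectors of $\ell_1$-norm at most $4d\,2^{-i}$. For every integer $t\ge0$ we have $\binom{d+t}d=\sum_k\binom dk\binom tk\le\sum_k(dt)^k/k!^2\le e^{2\sqrt{dt}}$. Hence
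\begin{equation}\label{eq:boxes}
|\cB_i|\le\exp\bigl(4d\eta^{-1/2}(2/3)^{i/2}\bigr).
\end{equation}
A \emph{guess} consists of
\begin{itemize}
\item a profile $u$ and a box $B_0\in\cB_0$;
\item an integer $0\le h\le\min\{d/\eta,|R|\}$ and, if $h>0$, a colouring $R\to[h]$ from the perfect hash family;
\item positive integers $\mu_1,\dots,\mu_h$ with sum at most $H$.
\end{itemize}
The number of guesses is $2^{O(d/\eta)}n^{O(1)}$.

\emph{The tree.} The root is a choice node with one child for each guess. That child is a split node. For each light resource $r$ it has a choice node below it with two leaves, one carrying $r$ and one carrying nothing. Its last child is the \emph{box node} $([h],0,B_0)$.

In general a box node $(I,i,B)$ is given by an interval $I$ of colours, a depth $i$ and a box $B\in\cB_i$. Write $\mu(I)=\sum_{g\in I}\mu_g$.
\begin{itemize}
\item If $I=\emptyset$, the node is a leaf carrying nothing.
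\item If $I=\{g\}$, it is a choice node. It has a leaf for each heavy resource $r$ of colour $g$ with $b_r\in B$.
\item If $|I|\ge2$, cut $I$ at a weighted median into intervals $I_1,I_2,I_3$ with $|I_2|=1$ and $\mu(I_1),\mu(I_3)\le\mu(I)/2$. The node is a choice node with one child for each triple $B_1,B_2,B_3\in\cB_{i+1}$ such that $B_1+B_2+B_3$ meets $B$. This child is a split node with children $(I_k,i+1,B_k)$ for $k=1,2,3$.
\end{itemize}
A choice node without children is forced to have flow $0$.

By induction, a box node of depth $i$ has $\mu(I)\le2^{-i}H$ if $|I|\ge2$, and $\mu(I)\le2^{1-i}H$ in any case. So the depth is at most $\log_2H$. The number of box nodes of depth $i$ below one guess is at most $\prod_{i'=1}^i3|\cB_{i'}|^3$. The exponents in \eqref{eq:boxes} form a geometric series, so the whole tree has size $2^{O(d/\eta)}n^{O(1)}$.

\emph{The linear program.} For a node $v$ at or below a guess, let $\beta(v)$ be the sum of $f(v')\,b_r$ over the leaves $v'$ at or below $v$, where $r$ is the resource at $v'$. Leaves carrying nothing contribute $0$. Thus $\beta(v)/f(v)$ is the expected sum of the vectors $b_r$ collected below $v$, given that $v$ is reached. We look for a flow such that
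\begin{enumerate}
\item[(i)] $\beta(v)\le f(v)\,(1,\dots,1)$ for every guess $v$;
\item[(ii)] $\beta(v)\in f(v)\,B$ for every box node $v=(I,i,B)$;
\item[(iii)] for every $r$, the leaves carrying $r$ have total flow $\frac1m$.
\end{enumerate}
These constraints are linear in $f$. We minimize $\sum_vf(v)\sum_c\lambda_cu_c(v)^2$, where $v$ ranges over the guesses and $u(v)$ is the profile of $v$.

We claim that every $A\subseteq R$ is the output of a run whose $0/1$ flow satisfies (i) and (ii) and has objective value at most $(1+\eta)^2Q(A)$. Choose $u$ with $a_A\le u\le(1+\eta)a_A$. Then $\sum_{r\in A}\|b_r\|_1\le d$, so $A$ has $h\le d/\eta$ heavy resources. Choose a colouring that is injective on them. If $r$ is the one of colour $g$, put $\mu_g=\lceil\|b_r\|_1/\eta\rceil\le2\|b_r\|_1/\eta$. These numbers sum to at most $H$. For an interval $I$ at depth $i$, the heavy resources of $A$ with colours in $I$ have a vector sum of $\ell_1$-norm at most $\eta\mu(I)\le4d\,2^{-i}$. Choose a box of $\cB_i$ containing this sum. Together with the light resources of $A$, these choices form the required run.

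Averaging the runs of the $m$ parts of an optimal assignment gives a flow that also satisfies (iii). So the linear program has value at most $(1+\eta)^2Q^*/m$. Let $f$ be an optimal solution. By (iii) its output has the required marginals.

\emph{The variance.} A nonnegative random variable $X$ with finitely many values, all in an interval of length $\ell$, satisfies
\begin{equation}\label{eq:var}
\Var X\le\E(X-\min X)^2\le\ell\,\E X .
\end{equation}
Fix a coordinate $c$. For a box node $v=(I,i,B)$ with $f(v)>0$, let $X_v$ be the sum of the values $b_r(c)$ collected below $v$, given that $v$ is reached. We show by induction from the leaves that
\[
\Var X_v\le28\eta_i\,\E X_v .
\]
For $|I|\le1$ this follows from \eqref{eq:var}. For $|I|\ge2$, condition on the chosen triple. The three parts are then independent, so the conditional variance is at most $28\eta_{i+1}=21\eta_i$ times the conditional mean. By (ii), the conditional mean lies in the $c$-th side of $B_1+B_2+B_3$. This side has length $3\eta_{i+1}$ and meets the $c$-th side of $B$. Over all triples, the conditional means therefore lie in one interval of length $\eta_i+6\eta_{i+1}\le7\eta_i$. By \eqref{eq:var} their variance is at most $7\eta_i\,\E X_v$. The law of total variance completes the induction.

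Now condition on a guess, and let $X=\sum_{r\in A}b_r(c)$. The light resources are chosen independently and each contributes at most $\eta$. Hence $\Var X\le28\eta\,\E X$. By (i) we have $\E X\le1$, so $\E X^2\le1+28\eta$. Since $a_A(c)=u_cX$, the conditional expectation of $Q(A)$ is at most $(1+28\eta)\sum_c\lambda_cu_c^2$. Averaging over the guesses proves the lemma.
\end{proof}

We can now prove the approximation guarantee.

\begin{theorem}\label{thm:alg}
For every fixed $\varepsilon>0$ there is a deterministic algorithm for $P|\textit{partition},\textit{unmovable}|\sum_jC_j$ that runs in polynomial time, with $m$ part of the input, and has approximation ratio $\frac32-\frac1{4m-2}+\varepsilon$.
\end{theorem}
\begin{proof}
Let $d$ be the least integer with $(1+\eta)^{d-1}\ge n^2/\eta$, and put $s_c=p_{\max}(1+\eta)^{1-c}$ for $c\in[d]$. Round each $p_j$ up to the nearest $s_c$. The new value is at most $(1+\eta)p_j+\eta p_{\max}/n^2$. As $\unm\ge p_{\max}$, the optimum grows by a factor of at most $1+2\eta$. No assignment becomes cheaper, so it suffices to treat the rounded instance.

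For fixed $\eta$ we have $d=O(\log n)$, so Lemma~\ref{lem:sample} takes polynomial time. Apply Lemma~\ref{lem:round} to its output. By Lemma~\ref{lem:quad} we have $Q(R)\le mQ^*$, and hence
\[
\E\sum_iQ(A_i)\le\bigl(1-\gamma+m\gamma+O(\eta)\bigr)Q^*=\Bigl(\frac32-\frac1{4m-2}+O(\eta)\Bigr)Q^* .
\]
The implied constant is absolute. The term $L$ in Lemma~\ref{lem:quad} does not depend on the assignment, so the expected cost has the stated ratio when $\eta$ is a small multiple of $\varepsilon$.

It remains to remove the randomness. Delete the nodes with flow $0$. For each round $t\le T$ and each choice node there is one independent variable, which names a child. We claim that the expected cost can be computed exactly in polynomial time after any of these variables have been fixed. The probability of reaching one given leaf, or two given leaves, is zero or a product of choice probabilities along their paths. Summing over leaves gives $\Pr(r\in A^t)$ and $\Pr(r,s\in A^t)$. Since the rounds are independent, these numbers give the joint distribution of the first rounds in which $r$ and $s$ appear. This yields the probability that $r$ and $s$ share a machine, and thus the expected cost. So we can fix the variables one by one without increasing the expectation.
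\end{proof}

\section{Weighted completion times}\label{sec:weighted}
Both hardness proofs start from one set system. Its construction is a form of Feige's reduction for set cover \cite{feige}. The use of colour permutations to obtain many disjoint covers is due to Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{fhks}. We give a proof because we need a second-moment estimate as well as the usual covering estimate.

We use two known results. First, there is a constant $\psi<1$ for which it is $\NP$-hard to distinguish $3$-colourable $5$-regular graphs from $5$-regular graphs in which every $3$-colouring properly colours at most a fraction $\psi$ of the edges \cite{fhks}. Second, if a two-prover one-round game has value at most $\nu<1$, then its $t$-fold parallel repetition has value at most $\alpha^t$, where $\alpha<1$ depends only on $\nu$ and the numbers of possible answers \cite{raz}.

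\begin{lemma}\label{lem:sets}
For every $\eta\in(0,\frac12]$ there are constants $k,D\ge2$ for which the following problem is $\NP$-hard. We are given a set $\Omega$ of $kN$ elements and an indexed family $\cS$ of $DN$ subsets of size $k$, such that every element lies in exactly $D$ sets. We must distinguish two cases.
\begin{description}
\item[Yes.] The family $\cS$ can be split into $D$ subfamilies, each of which partitions $\Omega$.
\item[No.] For every subfamily $F$ of size $\beta N$, the number $Y$ of sets of $F$ that contain a uniformly random element satisfies
\[
\Pr(Y=0)\ge e^{-\beta}-\eta\qquad\text{and}\qquad\E\,Y^2\ge(1-\eta)\beta^2+\beta-\eta .
\]
\end{description}
\end{lemma}
\begin{proof}
Put $h=2/\eta^2$ and $\delta=\eta/(2h^2)$. Given a $5$-regular graph, consider the following game. One prover receives a random edge and answers with one of its six proper colourings. The other receives a random endpoint of that edge and answers with a colour. They win if they agree on the endpoint. For graphs of the second kind the value is at most $(1+\psi)/2$. Choose a constant $t$ such that the $t$-fold repetition then has value at most $\delta$.

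Let $U$ be the set of $t$-tuples of edges and $V$ the set of $t$-tuples of vertices, and put $N=|U|$. Write $u\sim v$ if $v_i$ is an endpoint of $u_i$ for all $i$. Each $u$ has $2^t$ neighbours and each $v$ has $5^t$. An answer $a$ to $u$ induces an answer $\pi_{uv}(a)\in[3]^t$ to $v$, and each $c\in[3]^t$ is induced by $2^t$ of the $6^t$ answers.

The elements are the pairs $(v,\xi)$, where $\xi$ maps $[3]^t$ to the neighbours of $v$. For each $u$ and each answer $a$ to $u$ there is a set
\[
S_{u,a}=\{(v,\xi): v\sim u,\ \xi(\pi_{uv}(a))=u\}.
\]
Every set has size $k=2^t5^{t(3^t-1)}$, and every element lies in $D=6^t$ sets. Double counting gives $|\Omega|=kN$.

Suppose that the graph has a proper $3$-colouring. Permuting the colours separately in each of the $t$ coordinates gives $6^t$ strategies that always win. Each answer to each $u$ is used by exactly one of them. If a strategy gives the answers $a_u$ and $c_v$, then $(v,\xi)$ lies in $S_{u,a_u}$ precisely for $u=\xi(c_v)$. So we are in the Yes case.

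Now suppose that the repeated game has value at most $\delta$. Let $F_u=\{a:S_{u,a}\in F\}$. Conditioned on $v$, we have $Y=\sum_cX_c$, where $X_c$ counts the answers in $F_{\xi(c)}$ that induce $c$. The variables $X_c$ are independent. Define
\[
\mu=\E(Y\mid v),\qquad \sigma_c=\Pr(X_c>0\mid v),\qquad\sigma=\max_c\sigma_c .
\]
Then $\mu$ is the average of $|F_u|$ over $u\sim v$, so $\E\mu=\beta$. Let $s=s(v)$ be the maximum over $c$ of the fraction of neighbours $u$ with $|F_u|\le h$ and $c\in\pi_{uv}(F_u)$. Markov's inequality gives $\sigma\le\mu/h+s$. If $v$ is answered by a maximizing $c$, and $u$ by a random member of $F_u$ when this set is nonempty, the provers win with probability at least $\E s/h$. Hence $\E s\le h\delta$.

Let $z=\Pr(Y=0\mid v)=\prod_c(1-\sigma_c)$. If $\sigma<1$, then $1-\sigma_c\ge\exp(-\sigma_c/(1-\sigma))$. As $\sum_c\sigma_c\le\mu$, the weighted AM--GM inequality gives $e^{-\mu}\le z^{1-\sigma}\le z+\sigma$. The bound $e^{-\mu}\le z+\sigma$ also holds if $\sigma=1$. By Jensen's inequality,
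\[
\Pr(Y=0)\ge e^{-\beta}-\beta/h-h\delta .
\]
This is at least $e^{-\beta}-\eta$ if $\beta\le1/\eta$. For larger $\beta$ we have $e^{-\beta}\le\eta$ and there is nothing to prove.

Finally, conditioned on $v$, Cauchy--Schwarz and integrality give $\Var X_c\ge(1-\sigma_c)\E X_c^2\ge(1-\sigma)\E X_c$. Since $\mu s\le\mu^2/h+hs^2/4\le\mu^2/h+hs$, we get
\[
\E(Y^2\mid v)\ge\mu^2+\mu-\mu\sigma\ge\Bigl(1-\frac2h\Bigr)\mu^2+\mu-hs .
\]
Averaging over $v$ and using $\E\mu^2\ge\beta^2$ proves the second estimate.
\end{proof}

\begin{theorem}\label{thm:weighted}
For every $\varepsilon>0$ there is a constant $m$ such that, with weights and processing times written in binary, it is $\NP$-hard to approximate $Pm|\textit{partition},\textit{unmovable}|\sum_jw_jC_j$ within a factor $2-\varepsilon$.
\end{theorem}
\begin{proof}
Take an instance from Lemma~\ref{lem:sets}. Put $m=D$ and $R=\cS$. For each element $e$, the $D$ sets containing $e$ form a block. In the Yes case some partition has crowding $1$. In the No case, consider a partition with $|A_i|=\beta_iN$. The $\beta_i$ have average $1$, so
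\[
\Gamma(\mathcal A)\ge\frac1m\sum_i\bigl((1-\eta)\beta_i^2+\beta_i-\eta\bigr)\ge2-2\eta .
\]
Lemma~\ref{lem:encode}(b) turns this into a gap of $(2-2\eta)/(1+4/M)$ for $\unm$. Take $\eta$ small and $M$ large.
\end{proof}

Together with Theorem~\ref{thm:price}, this shows that the weighted threshold is $2$.

The same blocks apply to the problem MinAvgSTC of Bosman et al.~\cite{bosman}. There one is given a list of subsets of the jobs, called scenarios. All jobs are assigned to machines once, and the aim is to minimize the total completion time of the jobs in a scenario, averaged over the list.

\begin{corollary}
For every $\varepsilon>0$ there is a constant $m$ such that MinAvgSTC with unit jobs on $m$ machines is $\NP$-hard to approximate within a factor $\frac32-\varepsilon$.
\end{corollary}
\begin{proof}
Make each member of $R$ a unit job and each block a scenario. A partition $\mathcal A$ then has value $\frac m2(1+\Gamma(\mathcal A))$.
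\end{proof}

\section{Unweighted completion times}\label{sec:hard}
Without weights we can afford only $O(\log N)$ blocks. We therefore reverse the roles: resources will come from the elements, and a cheap machine will correspond to a set. Sandeep~\cite{sandeep} similarly represents set systems with small intersections by vectors of low dimension, for vector bin packing. Here we need to control the correlation of every pair of resources.

Fix $\eta\le\frac18$ with $1/\eta$ an integer, and take an instance from Lemma~\ref{lem:sets}. Let $\cS(e)$ be the family of the $D$ sets containing $e$. Choose an integer constant $b\ge1/\eta$ such that $B=kb$ is at least $2D^5/\eta^3$. We first make $B$ copies of each set in such a way that intersections become small.

\begin{definition}
A \emph{resource} is a pair $(e,z)$ with $e\in\Omega$ and $z:\cS(e)\to[B]$. For $S\in\cS$ and $\zeta\in[B]$, the \emph{lifted set} $(S,\zeta)$ consists of the resources $(e,z)$ with $e\in S$ and $z(S)=\zeta$. Two resources, possibly equal, are \emph{neighbours} if some lifted set contains both.
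\end{definition}

Put $m=NB$ and $K=kB^{D-1}=B^D/b$. There are $mK$ resources, and each lies in $D$ lifted sets. Every lifted set has size $K$, and two different lifted sets share at most $K/B$ resources.

\begin{lemma}\label{lem:blocks}
In polynomial time one can construct a system of $O(\log N)$ blocks of size $m$ with two properties. Every block meets every lifted set exactly once. Any two resources that are not neighbours lie together in at least a fraction $(1-2\eta)/K^2$ of the blocks.
\end{lemma}
\begin{proof}
Given bijections $\phi_S:S\times[b]\to[B]$ for $S\in\cS$, define
\[
Z(\phi)=\bigl\{\bigl(e,(\phi_S(e,j))_{S\in\cS(e)}\bigr):e\in\Omega,\ j\in[b]\bigr\}.
\]
This set has $kNb=m$ members. The only one in the lifted set $(S,\zeta)$ is the member indexed by $\phi_S^{-1}(\zeta)$.

Let $r=(e,z)$ and $r'=(e',z')$ not be neighbours. Suppose that the bijections $\phi_S$ for $S\in\cS(e)\cup\cS(e')$ are independent and uniform. For $j\ne j'$, consider the event that $(e,j)$ indexes $r$ and $(e',j')$ indexes $r'$. A set $S$ in just one of $\cS(e)$ and $\cS(e')$ contributes a factor $1/B$ to its probability. A set in both has $z(S)\ne z'(S)$ and contributes $1/(B(B-1))$. So the event has probability at least $B^{-2D}$. These events are disjoint for different pairs $(j,j')$, so
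\begin{equation}\label{eq:pair}
\Pr\bigl(r,r'\in Z(\phi)\bigr)\ge b(b-1)B^{-2D}\ge(1-\eta)/K^2 .
\end{equation}

To reduce the number of blocks we use a greedy Gilbert--Varshamov code. Put $\rho=\eta/(2D^2)$, $q=4^{1/\rho}$ and $d_0=\lceil\log_2|\cS|\rceil$. At most $2^{d_0}q^{(1-\rho)d_0}=2^{-d_0}q^{d_0}$ words of $[q]^{d_0}$ agree with a given word in more than $\rho d_0$ positions. So we can choose a word $x^S$ for each $S\in\cS$, one after another, such that any two agree in at most $\rho d_0$ positions. This takes polynomial time, since $q$ is a constant.

Fix bijections $\iota_S:S\times[b]\to[B]$. For each position $\ell\in[d_0]$ and each tuple $(\sigma_1,\dots,\sigma_q)$ of permutations of $[B]$, take the block $Z(\phi)$ with $\phi_S=\sigma_{x^S_\ell}\circ\iota_S$. This gives $d_0(B!)^q=O(\log N)$ blocks. The family $\cS(e)\cup\cS(e')$ contains at most $2D^2$ pairs of sets. So for at least a fraction $1-\eta$ of the positions, its sets all have different letters. At such a position their bijections are independent and uniform for a random tuple, and \eqref{eq:pair} applies.
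\end{proof}

Resources that are not neighbours thus collide about as often as independent ones would. It remains to bound how many pairs of neighbours can share a machine. We do this using the whole covering curve $1-e^{-\beta}$, as Feige, Lov\'asz and Tetali \cite{flt} did for min sum set cover.

\begin{lemma}\label{lem:half}
In the No case, if the sets $R_T\subseteq T$ are pairwise disjoint, where $T$ ranges over the lifted sets, then $\sum_T|R_T|^2\le(\frac12+2\eta)\,mK^2$.
\end{lemma}
\begin{proof}
We first show that any $j$ lifted sets cover at most a fraction $1-e^{-j/m}+\eta$ of the resources. Choose $\zeta_S\in[B]$ independently and uniformly for all $S$. Let $F$ consist of those $S$ for which $(S,\zeta_S)$ is one of the $j$ sets. Then $\E|F|/N=j/m$. For a uniform element $e$, the resource $(e,(\zeta_S)_{S\in\cS(e)})$ is uniform, and it is covered exactly when $F$ covers $e$. The claim follows from Lemma~\ref{lem:sets} and Jensen's inequality.

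Let $1\ge\theta_1\ge\theta_2\ge\dots$ be the numbers $|R_T|/K$ in sorted order, followed by zeros. Put $\omega_i=m\int_{(i-1)/m}^{i/m}e^{-s}\,ds$. The claim gives $\sum_{i\le j}(\theta_i-\omega_i)\le\eta m$ for all $j$. Summation by parts yields
\[
\sum_i\theta_i(\theta_i-\omega_i)=\sum_j(\theta_j-\theta_{j+1})\sum_{i\le j}(\theta_i-\omega_i)\le\eta m .
\]
Since $2\theta_i\omega_i\le\theta_i^2+\omega_i^2$, it follows that $\sum_i\theta_i^2\le\sum_i\omega_i^2+2\eta m$. By Cauchy--Schwarz, $\sum_i\omega_i^2\le m\int_0^\infty e^{-2s}\,ds=m/2$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ it is $\NP$-hard to approximate $P|\textit{partition},\allowbreak\textit{unmovable}|\sum_jC_j$ within a factor $\frac32-\varepsilon$ when $m$ is part of the input. This holds even for polynomially bounded integer processing times.
\end{theorem}
\begin{proof}
We use the blocks of Lemma~\ref{lem:blocks}. In the Yes case, take $N$ sets that partition $\Omega$. Their $NB=m$ lifted sets partition the resources, and this partition has crowding $1$.

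In the No case, let $\mathcal A$ be any partition. Let $\Psi$ be the number of ordered pairs of neighbours, equal pairs included, that lie in the same part. In the sum $\sum_i|A_i\cap Z|^2$, the equal pairs contribute $|Z|=m$. Counting also the pairs that are not neighbours, we obtain
\begin{equation}\label{eq:crowd}
\Gamma(\mathcal A)\ge1+\frac{1-2\eta}{mK^2}\Bigl(\sum_i|A_i|^2-\Psi\Bigr).
\end{equation}

For a nonempty part $A_i$, call a lifted set $T$ \emph{large} if $|T\cap A_i|\ge\eta|A_i|/D$. Since $\sum_T|T\cap A_i|=D|A_i|$, the part has at most $D^2/\eta$ large sets. Every pair counted by $\Psi$ is of at least one of three kinds.
\begin{itemize}
\item \emph{The two resources share a lifted set that is not large.} Each resource lies in $D$ lifted sets, so $A_i$ contains at most $\eta|A_i|^2$ such pairs.
\item \emph{One of the resources lies in two large sets.} A part contains at most $(D^2/\eta)^2K/B$ such resources, and each has at most $DK$ neighbours. This gives at most $2D^5K^2/(\eta^2B)\le\eta K^2$ pairs per part.
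\item \emph{Both resources lie in exactly one large set, and it is the same set.} Let $R_T$ consist of the resources for which $T$ is the only large set of their part that contains them. The sets $R_T$ are disjoint. By Lemma~\ref{lem:half}, all parts together contain at most $(\frac12+2\eta)mK^2$ such pairs.
\end{itemize}
As $\sum_i|A_i|^2\ge mK^2$, we conclude that
\[
\sum_i|A_i|^2-\Psi\ge(1-\eta)\sum_i|A_i|^2-\Bigl(\frac12+3\eta\Bigr)mK^2\ge\Bigl(\frac12-4\eta\Bigr)mK^2 .
\]
By \eqref{eq:crowd}, every partition has $\Gamma(\mathcal A)\ge\frac32-5\eta$.

Now apply Lemma~\ref{lem:encode}(a) with a constant $M$, and multiply all processing times by $M^{2d}$, where $d=O(\log N)$ is the number of blocks. The number of jobs and the processing times are polynomial in $N$. The values of $\unm$ in the two cases differ by a factor of at least $(\frac32-5\eta)/(1+4/M)$. This exceeds $\frac32-\varepsilon$ for small $\eta$ and large $M$.
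\end{proof}

\section{Conclusion}
We have determined the price of forbidding resources to move between identical machines: it is $2-\frac1m$ in the worst case. With $m$ part of the input and unless $\mathcal P=\NP$, the infimum of the ratios achievable in polynomial time for the resulting problem is $\frac32$ for the total completion time and $2$ for the total weighted completion time.

Our bounds leave the best ratio for a given small $m$ open. The exponent in the running time of Theorem~\ref{thm:alg} depends on $\varepsilon$, and a simple rule with ratio below $2$ would be useful in practice. It would also be interesting to know how the price falls from $2-\frac1m$ to $1$ as one allows a growing number of moves.

\end{document}
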